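\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}

\title{\bf On absolute exponential stabilization of $N$-level quantum systems with one control input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stabilization of an eigenspace of a continuously measured $N$-level quantum system with one Hamiltonian control input. The measurement operators are Hermitian and commute, and the free Hamiltonian is scalar on their joint eigenspaces. Angular momentum systems are the basic example. The control may be any non-anticipating process lying between two semicontinuous state-dependent bounds, which are at most proportional to the distance from the target. We prove that all such controls reach every neighborhood of the target if and only if the bounds exclude zero on the other eigenspaces and no nonzero invariant subspace is orthogonal to the target. Under a local Lyapunov condition, the same two conditions characterize exponential convergence from every initial state, almost surely and in mean, with rates that are uniform over the controls. For the extreme eigenstates of an angular momentum system without free Hamiltonian, we compute the exact gain threshold for uniform exponential decay of some moment. An example with perfect detection shows that the criterion fails for two inputs.
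\end{abstract}

\section{Introduction}
Quantum filtering theory describes a continuously observed system by a stochastic master equation for its conditional state~\cite{belavkin,bouten}. Under non-demolition measurements and without control, this state collapses exponentially fast onto a random eigenspace~\cite{benoist}. Feedback is used to force the collapse onto a prescribed one.

For spin-$\frac12$ systems, a globally stabilizing feedback was found in~\cite{vanhandel}. For $N$-level angular momentum systems, asymptotic stabilization was obtained in~\cite{mirrahimi} by a switching law with a sufficiently small threshold, and in~\cite{tsumura} by a continuous law. In~\cite{cardona}, exponential convergence in mean is achieved by driving the actuator with an additional Brownian motion.

Our starting point is the main theorem of Liang, Amini and Mason~\cite[Theorem 6.2]{lam}. It gives almost sure exponential stabilization of angular momentum systems by a state feedback that is $\mathcal C^1$ away from the target. Besides a local Lyapunov condition, it has two global assumptions. The feedback must be able to become nonzero immediately from every state orthogonal to the target, and it must satisfy an inequality involving the variance of $J_z$ on a whole hyperplane section of the state space. The method has since been extended to unknown initial states and parameters~\cite{robust}, to several channels and target subspaces~\cite{model}, and to perturbed dynamics~\cite{lot,ld}. The recent review~\cite{review} presents the state feedback theory under sufficient conditions, which include an escape condition and a one-sided separation condition.

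The main contribution of this paper is to show that, with one input, the control needs to be specified only near the eigenspaces. Elsewhere it may be discontinuous, depend on the past, or be chosen by an adversary who observes the state. Here is a simple instance. For an angular momentum system, take arbitrarily small disjoint neighborhoods of the $N$ eigenstates. Set $u_t=0$ on the neighborhood of the target and $u_t=1$ on the others, and require only $|u_t|\le R$ elsewhere. Then, however large $R$ is, the state converges exponentially to the target, almost surely and in mean, at rates that do not depend on the control. By analogy with the Lur'e problem, we call stability of this kind \emph{absolute}.

More precisely, we consider the systems and control constraints of Section~\ref{sec:system}. Theorem~\ref{thm:reach} gives a necessary and sufficient condition for reachability, and Theorem~\ref{thm:criterion} reduces absolute exponential stability to this condition and the sign of a local exponent. Theorem~\ref{thm:main} contains~\cite[Theorem 6.2]{lam}. It replaces the global assumptions by necessary ones, adds exponential stability in mean, and covers all controls obeying the constraints, as well as several channels, degenerate eigenspaces and an arbitrary control Hamiltonian. Theorems~\ref{thm:design} and~\ref{thm:gain} give explicit local conditions, and Proposition~\ref{prop:two} shows that the restriction to one input cannot be dropped. Unlike~\cite{robust,model,lot,ld}, we do not treat a mismatch between the system and the filter.

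Several ideas are borrowed. The division into reachability and local contraction follows~\cite{mirrahimi,lam}. In place of the support theorem, we use compactness of control laws~\cite{elkaroui} and an argument from stochastic viability theory~\cite{aubin,buckdahn}. New invariant directions are produced by conjugation and recurrence, as in the Lie saturation technique of~\cite{jurdjevic}. The passage from a logarithmic drift to small moments is familiar from stochastic persistence theory, see~\cite{benaim}. The central new step is Proposition~\ref{prop:notrap}.

\paragraph{Notations}
We write $X^*$ for the adjoint of a matrix, $\|X\|$ for its operator norm, and $\Phi_X\sigma:=X\sigma+\sigma X^*$. Hermitian matrices carry the scalar product $\langle\sigma,\xi\rangle:=\Tr(\sigma\xi)$ and its norm $|\cdot|$. The letter $c$ denotes positive constants that do not depend on the control or on the initial state.

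\section{System description}\label{sec:system}
Let $\mathbb C^N=\mathcal H_0\oplus\dots\oplus\mathcal H_D$, $D\ge1$, be an orthogonal decomposition with projections $\Pi_j$. The state evolves in $\cS:=\{\rho=\rho^*\ge0,\ \Tr(\rho)=1\}$ according to
\begin{equation}\label{sme}
d\rho_t=F(\rho_t,u_t)\,dt+\sum_{\nu=1}^m\sqrt{\eta_\nu}\,G_\nu(\rho_t)\,dW^\nu_t,
\end{equation}
where
\begin{itemize}
\item $F(\rho,u):=-i[H_0+uH,\rho]+\sum_\nu\big(L_\nu\rho L_\nu-\frac12L_\nu^2\rho-\frac12\rho L_\nu^2\big)$,
\item $G_\nu(\rho):=L_\nu\rho+\rho L_\nu-2\Tr(L_\nu\rho)\rho$ and $\eta_\nu\in(0,1]$,
\item $H_0=\sum_j\omega_j\Pi_j$ and $L_\nu=\sum_j\ell_{\nu,j}\Pi_j$ have real coefficients, and the vectors $(\ell_{\nu,j})_\nu\in\mathbb R^m$ are pairwise distinct,
\item $H$ is any Hermitian matrix, $u_t$ is real, and $W$ is a standard Wiener process in $\mathbb R^m$.
\end{itemize}
Put $p_j(\rho):=\Tr(\Pi_j\rho)$ and $\cS_j:=\{\rho\in\cS\,|\,p_j(\rho)=1\}$. We fix a target $\cS_{\bar n}$ and set
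\[
r(\rho):=\sqrt{1-p_{\bar n}(\rho)},\qquad r_t:=r(\rho_t).
\]
The Bures distance to the target, $(2-2\sqrt{p_{\bar n}})^{1/2}$, lies between $r$ and $\sqrt2\,r$. Adding a real multiple of the identity to $L_\nu$ does not change~\eqref{sme}, so we assume $\ell_{\nu,\bar n}=0$. We define $\mu_j:=\sum_\nu\eta_\nu\ell_{\nu,j}^2$ and $\mu:=\min_{j\ne\bar n}\mu_j>0$.

The \emph{angular momentum system} of~\cite{lam} is the case $m=1$, $N=2J+1$, $\Pi_j=e_je_j^*$ and
\[
H_0=\omega J_z,\qquad L_1=\sqrt M\,(J_z-J+\bar n),\qquad H=J_y.
\]
Here $J_ze_j=(J-j)e_j$ and $J_ye_j=-ic_je_{j-1}+ic_{j+1}e_{j+1}$, with $c_j=\frac12\sqrt{(2J+1-j)j}$. In this case $\mu=\eta M$.

\begin{definition}
A \emph{band} is a map $U(\rho)=[a(\rho),b(\rho)]$ on $\cS$, where $a\le b$, $a$ is lower semicontinuous, $b$ is upper semicontinuous, and $|a|+|b|\le c\,r$. A \emph{$U$-solution} is an $\cS$-valued solution of~\eqref{sme} with deterministic initial state, on any filtered probability space, whose control is progressively measurable and satisfies $u_t\in U(\rho_t)$ for almost every $t$, almost surely.
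\end{definition}

A continuous feedback with $|u|\le c\,r$ is the case $a=b=u$. For a discontinuous one, take its lower and upper envelopes. Wider bands describe hysteresis and actuator errors. No uniqueness of solutions is assumed. Our two global conditions are the following.
\begin{itemize}
\item[(A)] $0\notin U(\rho)$ for all $\rho\in\cS_j$ and all $j\neq\bar n$.
\item[(B)] No nonzero subspace orthogonal to $\mathcal H_{\bar n}$ is invariant under $H$ and all the $\Pi_j$.
\end{itemize}
For the angular momentum system, (B) always holds because $c_1,\dots,c_{2J}\ne0$, and (A) concerns only $N-1$ points.

\section{Basic stochastic and geometric tools}
\paragraph{Infinitesimal generator}
For $w\in\mathbb R$ and $V$ of class $\mathcal C^2$, let
\[
\sL_wV(\rho):=DV(\rho)F(\rho,w)+\tfrac12\sum_\nu\eta_\nu D^2V(\rho)\big(G_\nu(\rho),G_\nu(\rho)\big).
\]
By It\^o's formula, $V(\rho_t)$ has drift $\sL_{u_t}V(\rho_t)$. If $V>0$, then
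\begin{equation}\label{power}
\sL_wV^q=qV^q\Big(\frac{\sL_wV}{V}-\frac{1-q}{2}g^2\Big),\qquad g^2:=\sum_\nu\eta_\nu\Big(\frac{DV\,G_\nu}{V}\Big)^2 .
\end{equation}

\paragraph{Stochastic stability}
\begin{definition}
Given a band $U$ and $q>0$, the target is \emph{absolutely exponentially stable in $q$-th mean} if there are $c,\beta>0$ such that every $U$-solution satisfies $\E(r_t^q)\le c\,r_0^qe^{-\beta t}$ for all $t\ge0$. For $q=1$ we say \emph{in mean}. The \emph{sample Lyapunov exponent} of a solution is $\limsup_{t\to\infty}\frac1t\log r_t$.
\end{definition}

\paragraph{Flow invariance}
Let $\cK$ be a closed subset of a Euclidean space. A vector $\xi$ is a \emph{normal} to $\cK$ at $\sigma\in\cK$ if $\langle\sigma'-\sigma,\xi\rangle\le O(|\sigma'-\sigma|^2)$ as $\sigma'\to\sigma$ in $\cK$.

\begin{theorem}[Bony--Brezis, see~\cite{redheffer}]\label{thm:bb}
Let $X$ be a locally Lipschitz vector field on an open set $\mathcal O$. The forward integral curves of $X$ in $\mathcal O$ that start in $\cK$ remain in $\cK$ if and only if $\langle X(\sigma),\xi\rangle\le0$ for every $\sigma\in\cK\cap\mathcal O$ and every normal $\xi$ at $\sigma$.
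\end{theorem}

\section{Preliminary results}
We fix a band $U$ and collect the properties of $U$-solutions needed later. The populations satisfy
\begin{equation}\label{pop}
dp_j=u_t\,p_j(\Phi_A\rho_t)\,dt+2p_j\sum_\nu\sqrt{\eta_\nu}\big(\ell_{\nu,j}-\Tr(L_\nu\rho_t)\big)dW_t^\nu,\qquad A:=-iH.
\end{equation}
By the Cauchy--Schwarz inequality and $\ell_{\nu,\bar n}=0$,
\begin{equation}\label{bounds}
|p_j(\Phi_A\rho)|\le2\sum_{k\ne j}\|\Pi_jH\Pi_k\|\sqrt{p_jp_k},\qquad|\Tr(L_\nu\rho)|\le\|L_\nu\|\,r^2.
\end{equation}

\begin{lemma}\label{lem:apriori}
If $r_0=0$, then $r_t\equiv0$. If $r_0>0$, then a.s. $r_t>0$ for all $t$, and $\log r_t$ is an It\^o process whose coefficients are bounded uniformly over all $U$-solutions. In particular, for each $T>0$ and $q\in\mathbb R$, $\E\sup_{t\le T}(r_t/r_0)^q$ is bounded uniformly over these solutions.
\end{lemma}
\begin{proof}
By~\eqref{pop}, \eqref{bounds} and $|u_t|\le c\,r_t$, the drift and diffusion coefficients of $r_t^2$ are bounded by $c\,r_t^2$. Hence $r_t^2$ is $r_0^2$ times the stochastic exponential of an It\^o process with bounded coefficients.
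\end{proof}

Next we remove the stochastic integrals by the Doss--Sussmann transformation~\cite{sussmann}. For $x\in\mathbb R^m$, put
\begin{gather*}
\Lambda(x):=\sum_\nu\sqrt{\eta_\nu}\,x_\nu L_\nu,\qquad B_x\sigma:=e^{\Lambda(x)}\sigma e^{\Lambda(x)},\qquad A(x):=e^{-\Lambda(x)}Ae^{\Lambda(x)},\\
\cD\sigma:=-i[H_0,\sigma]+\sum_\nu\Big((1-\eta_\nu)L_\nu\sigma L_\nu-\frac{1+\eta_\nu}{2}(L_\nu^2\sigma+\sigma L_\nu^2)\Big).
\end{gather*}
The maps $B_x$ are self-adjoint, form a group, and commute with $\cD$. Moreover, $B_{-x}\Phi_AB_x=\Phi_{A(x)}$ and $p_j(\cD\sigma)=-2\mu_jp_j(\sigma)$. Let $y_t^\nu:=W_t^\nu+2\sqrt{\eta_\nu}\int_0^t\Tr(L_\nu\rho_s)ds$ be the observation process.

\begin{lemma}\label{lem:path}
Let $u_t$ be bounded and progressively measurable. A continuous adapted $\cS$-valued process solves~\eqref{sme} if and only if, almost surely,
\begin{equation}\label{path}
\rho_t=\frac{B_{y_t}\sigma_t}{\Tr(B_{y_t}\sigma_t)},\qquad\text{where}\quad\dot\sigma_t=\cD\sigma_t+u_t\Phi_{A(y_t)}\sigma_t,\quad\sigma_0=\rho_0.
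\end{equation}
\end{lemma}
\begin{proof}
The generator of the differential equation is a map $\Phi_{X_t}$ plus a positive map, so $\sigma_t\ge0$ and $\sigma_t\ne0$ by Duhamel's formula. By It\^o's formula, $\tilde\rho_t:=B_{y_t}\sigma_t$ solves the Zakai equation
\[
d\tilde\rho_t=F(\tilde\rho_t,u_t)dt+\sum_\nu\sqrt{\eta_\nu}\,\Phi_{L_\nu}\tilde\rho_t\,dy_t^\nu .
\]
If $\rho_t$ solves~\eqref{sme}, let $Z_t$ be the stochastic exponential of $2\sum_\nu\sqrt{\eta_\nu}\int\Tr(L_\nu\rho)dy^\nu$. Then $Z_t\rho_t$ solves the same linear equation, so it equals $\tilde\rho_t$. Conversely, if~\eqref{path} holds, It\^o's formula for $\tilde\rho_t/\Tr(\tilde\rho_t)$ gives~\eqref{sme}.
\end{proof}

Let $\theta_t:=\int_0^tu_sds$, and let $\cP(\rho)$ be the set of laws of $(\rho_\cdot,W,\theta)$ over all $U$-solutions starting at $\rho$. Paths carry the topology of locally uniform convergence. The next lemma is of a standard type~\cite{elkaroui}. It replaces the Feller and strong Markov properties.

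\begin{lemma}\label{lem:compact}
\begin{enumerate}
\item Each $\cP(\rho)$ is nonempty. If $\rho^k\to\rho$ and $\PP_k\in\cP(\rho^k)$, then a subsequence of $(\PP_k)$ converges weakly to an element of $\cP(\rho)$.
\item For a $U$-solution and a stopping time $\tau$, the conditional law given $\mathcal F_\tau$ of $(\rho_{\tau+\cdot},W_{\tau+\cdot}-W_\tau,\theta_{\tau+\cdot}-\theta_\tau)$ belongs to $\cP(\rho_\tau)$, a.s. on $\{\tau<\infty\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of paths with $W_0=0$ and $\theta_0=0$ that satisfy
\begin{equation}\label{constraint}
\int_s^ta(\rho_v)dv\le\theta_t-\theta_s\le\int_s^tb(\rho_v)dv\qquad(s\le t)
\end{equation}
and~\eqref{path} with $u=\dot\theta$. By Lemma~\ref{lem:path}, a law with initial state $\rho$ belongs to $\cP(\rho)$ exactly when it is carried by $\Sigma$ and $W$ is a Wiener process for the filtration of the triple. Indeed, the upper left derivative of $\theta$ is then a progressively measurable control.

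The set $\Sigma$ is closed. Condition~\eqref{constraint} passes to limits by semicontinuity and Fatou's lemma. Along a convergent sequence of paths, the coefficients of the linear equation in~\eqref{path} are bounded and converge weakly on bounded intervals, so its solutions converge locally uniformly. The Wiener property also passes to weak limits, and the laws are tight because all coefficients are bounded. This proves the compactness statement.

For existence, solve~\eqref{sme} on successive intervals with $u_t=a(\rho_{\lfloor kt\rfloor/k})$ and take a weak limit point as $k\to\infty$. By Skorokhod's representation and the same arguments, it satisfies~\eqref{path} and~\eqref{constraint}.

Finally, $\Sigma$ is invariant under the shifts in item 2, as one sees by replacing $\sigma_{\tau+t}$ with a multiple of $B_{y_\tau}\sigma_{\tau+t}$. The Wiener property is expressed by countably many identities between expectations, and each holds conditionally on $\mathcal F_\tau$ for the shifted triple.
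\end{proof}

We call a nonempty compact set $\cZ\subset\cS$ \emph{viable} if, from each of its points, some $U$-solution remains in $\cZ$ almost surely. We extend $U$ by $U(t\rho):=U(\rho)$ for $t>0$.

\begin{proposition}\label{prop:viable}
Let $\cZ$ be viable and $\cK:=\{t\rho\,|\,t\ge0,\ \rho\in\cZ\}$. Then $B_x\cK=\cK$ for all $x\in\mathbb R^m$. Moreover, for each $\sigma\in\cK\setminus\{0\}$ and each $x$, there is $w\in U(B_x\sigma)$ such that
\[
\langle\cD\sigma+w\,\Phi_{A(x)}\sigma,\xi\rangle\le0\quad\text{for all normals $\xi$ to $\cK$ at $\sigma$.}
\]
\end{proposition}
\begin{proof}
Take a $U$-solution that starts at $\rho\in\cZ$ and remains in $\cZ$. Then $B_{y_t}\sigma_t\in\cK$ and, as $t\to0$,
\[
B_{y_t}\sigma_t-\rho=\sum_\nu\sqrt{\eta_\nu}\,W_t^\nu\,\Phi_{L_\nu}\rho+O(t+|W_t|^2).
\]
For a normal $\xi$ at $\rho$, this gives $\sum_\nu\sqrt{\eta_\nu}\langle\Phi_{L_\nu}\rho,\xi\rangle W_t^\nu\le O(t+|W_t|^2)$. The law of the iterated logarithm forces $\langle\Phi_{L_\nu}\rho,\xi\rangle=0$ for every $\nu$. By homogeneity and Theorem~\ref{thm:bb}, $\cK$ is invariant under the flows of $\pm\Phi_{L_\nu}$. Thus $B_x\cK=\cK$.

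It follows that $\sigma_t\in\cK$. Fix a typical path and times $t_k\downarrow0$ along which $\theta_{t_k}/t_k$ has a limit $w$. By~\eqref{constraint} and semicontinuity, $w\in U(\rho)$. Since $(\sigma_{t_k}-\rho)/t_k\to\cD\rho+w\Phi_A\rho$, the claim holds for $x=0$. For general $x$, apply this case at $B_x\sigma$, where $B_{-x}\xi$ is a normal.
\end{proof}

\section{Reachability of the target}
We now show that, under (A) and (B), no control in the band can keep the state away from the target.

Under (A), each $\cS_j$ with $j\ne\bar n$ is covered by the disjoint open sets $\{a>0\}$ and $\{b<0\}$. Since $\cS_j$ is connected and compact, there are signs $\varsigma_j=\pm1$ and a number $w_*>0$ such that
\begin{equation}\label{sign}
\varsigma_jw\ge w_*\quad\text{for all $w\in U(\rho)$ and all $\rho$ in a neighborhood of $\cS_j$.}
\end{equation}

\begin{proposition}\label{prop:notrap}
Under (A) and (B), every viable set meets $\cS_{\bar n}$.
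\end{proposition}
\begin{proof}
Suppose that $\cZ$ is viable and disjoint from $\cS_{\bar n}$. Call a subspace \emph{invariant} if it is invariant under $H$ and all the $\Pi_j$. By~\eqref{path}, a state supported in such a subspace remains so. Choose an invariant subspace $E$ of minimal dimension among those that support some element of $\cZ$. The elements of $\cZ$ supported in $E$ form a viable set. We may therefore replace $\mathbb C^N$ by $E$ and $\mathcal H_j$ by $\mathcal H_j\cap E$, discarding the blocks that become zero. By (B), the target block is not discarded.

Let $\cK$ be the cone over $\cZ$. Choose $x\in\mathbb R^m$ such that $\Lambda(x)=\sum_j\lambda_j\Pi_j$ has pairwise distinct $\lambda_j$. Then
\[
A(sx)=\sum_\Delta e^{s\Delta}A_\Delta,\qquad A_\Delta:=\sum_{\lambda_k-\lambda_j=\Delta}\Pi_jA\Pi_k,\qquad A_{-\Delta}=-A_\Delta^* .
\]
For $\sigma\in\cK\setminus\{0\}$ and $s\in\mathbb R$, Proposition~\ref{prop:viable} provides $w_s\in U(B_{sx}\sigma)$ such that
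\begin{equation}\label{key}
\langle\cD\sigma,\xi\rangle+w_s\sum_\Delta e^{s\Delta}\langle\Phi_{A_\Delta}\sigma,\xi\rangle\le0\quad\text{for all normals $\xi$ at $\sigma$.}
\end{equation}
As $s\to+\infty$, the normalization of $B_{sx}\sigma$ tends to a point of $\cS_j$, where $j$ maximizes $\lambda_j$ subject to $p_j(\sigma)>0$. This point lies in $\cZ$, so $j\ne\bar n$. By~\eqref{sign}, $\varsigma_jw_s\ge w_*$ for all large $s$. The same holds as $s\to-\infty$, with the minimizing index.

\smallskip
\noindent\textbf{Step 1:} \emph{The set $\cK_+:=\{\sigma\in\cK\,|\,p_j(\sigma)>0\text{ for all }j\}$ is dense in $\cK$.}
Let $\mathcal O$ be a nonempty relatively open subset of $\cK\setminus\{0\}$. Let $E'$ be the span of the ranges of $\Pi_j\sigma$, over all $j$ and all $\sigma\in\mathcal O$. The projection $P$ onto the orthogonal complement of $E'$ commutes with the $\Pi_j$.

Fix $\sigma\in\mathcal O$. Near $\sigma$, the set $\cK$ lies in the linear space $\{X=X^*\,|\,PX=0\}$. Every vector orthogonal to this space is thus a normal, and~\eqref{key} gives $P(\cD\sigma+w_s\Phi_{A(sx)}\sigma)=0$. Now $P\sigma=P\cD\sigma=0$, and $w_s\ne0$ for large $s$. Hence
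\[
\sum_ke^{s\lambda_k}PH\Pi_k\sigma=0\quad\text{for all large }s,
\]
so $PH\Pi_k\sigma=0$ for every $k$. Therefore $E'$ is invariant, and $E'=E$ by minimality. No $p_j$ can then vanish identically on $\mathcal O$. Each set $\{p_j>0\}$ is consequently open and dense in $\cK$, and so is their intersection.

Let $j_+$ and $j_-$ be the indices of the largest and the smallest $\lambda_j$. Since $\cK_+\ne\emptyset$, both differ from $\bar n$.

\smallskip
\noindent\textbf{Step 2:} \emph{The signs $\varsigma_{j_+}$ and $\varsigma_{j_-}$ agree.}
Since $\mu_{\bar n}=0$, we can choose weights $\alpha_j>0$ with $\sum_j\alpha_j=1$ and $\sum_j\alpha_j\mu_j<\mu\min_\cZ r^2$. The function $\sum_j\alpha_j\log p_j(\sigma)-\log\Tr(\sigma)$ is homogeneous of degree zero. It attains its maximum over $\cK_+$ at some $\hat\rho\in\cZ\cap\cK_+$. Its gradient there,
\[
\hat\xi:=\sum_j\Big(\frac{\alpha_j}{p_j(\hat\rho)}-1\Big)\Pi_j,
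\]
is a normal to $\cK$. It satisfies
\[
\langle\cD\hat\rho,\hat\xi\rangle=2\sum_j\mu_j\big(p_j(\hat\rho)-\alpha_j\big)>0 .
\]
Also $\langle\Phi_{A_0}\hat\rho,\hat\xi\rangle=0$, because $A_0$ is anti-Hermitian and commutes with $\hat\xi$. So~\eqref{key} at $\hat\rho$ yields
\begin{equation}\label{phi}
w_s\,\varphi(s)<0\quad\text{for all }s\in\mathbb R,\qquad\varphi(s):=\sum_{\Delta\ne0}e^{s\Delta}\langle\Phi_{A_\Delta}\hat\rho,\hat\xi\rangle .
\end{equation}
The continuous function $\varphi$ has no zero, hence has constant sign. Thus $w_s$ has constant sign, even though it need not be continuous in $s$. Letting $s\to\pm\infty$ gives $\varsigma_{j_+}=\varsigma_{j_-}$. After replacing $(U,H)$ by $(-U,-H)$ if necessary, both signs equal $+1$.

\smallskip
\noindent\textbf{Step 3:} \emph{We have $\langle\Phi_{A_\Delta}\sigma,\xi\rangle=0$ for all $\Delta\ne0$, all $\sigma\in\cK$ and all normals $\xi$ at $\sigma$.}
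We use downward induction over the finitely many values of $|\Delta|$. Fix $\Delta>0$ and assume the claim for all $\Delta'$ with $|\Delta'|>\Delta$. If $p_{j_+}(\sigma)>0$, divide~\eqref{key} by $w_se^{s\Delta}$ and let $s\to+\infty$. This gives
\begin{equation}\label{onesided}
\langle\Phi_{A_\Delta}\sigma,\xi\rangle\le0 .
\end{equation}
Since $\Pi_{j_+}A_\Delta=0$, the flow $\sigma\mapsto e^{tA_\Delta}\sigma e^{tA_\Delta^*}$ preserves $p_{j_+}$. By Theorem~\ref{thm:bb} on the open set $\{p_{j_+}>0\}$, it maps $\cK_+$ into $\cK$ for $t\ge0$. By Step 1 it maps all of $\cK$ into $\cK$, so~\eqref{onesided} holds everywhere on $\cK$. The same argument with $j_-$ and $s\to-\infty$ gives~\eqref{onesided} for $A_{-\Delta}$.

Put $X:=A_\Delta+A_{-\Delta}$. Adding the two inequalities shows that $\cK$ is invariant under the forward flow of $\Phi_X$. As $X$ is anti-Hermitian, there are $t_k\to\infty$ such that $e^{t_kX}$ tends to the identity. Hence $\cK$ is invariant under the backward flow too, and $\langle\Phi_X\sigma,\xi\rangle=0$. This is a sum of two nonpositive terms, so both vanish. The induction is complete.

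\smallskip
Step 3 gives $\varphi\equiv0$, which contradicts~\eqref{phi}.
\end{proof}

\begin{theorem}\label{thm:reach}
Let $U$ be a band. If (A) and (B) hold, then for every $\delta>0$ there are $T_0,\zeta>0$ such that every $U$-solution satisfies
\[
\PP\Big(\min_{t\le T_0}r_t<\delta\Big)\ge\zeta .
\]
In particular, it enters $\{r<\delta\}$ almost surely. If (A) or (B) fails, some $U$-solution has $r_t\equiv1$.
\end{theorem}
\begin{proof}
If (A) fails at $\rho$, take $\rho_t\equiv\rho$ and $u_t\equiv0$. If (B) fails, take any $U$-solution starting in the corresponding subspace.

Now assume (A) and (B). Let $\cZ$ be the set of states from which some $U$-solution satisfies $r_t\ge\delta$ for all $t$, almost surely. The events $\{\min_{t\le T}r_t<\delta\}$ are open, so $\cZ$ is closed by Lemma~\ref{lem:compact}. If the estimate were false, there would be laws $\PP_k$ of $U$-solutions with $\PP_k(\min_{t\le k}r_t<\delta)<1/k$. A weak limit point would show that $\cZ\ne\emptyset$.

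By item 2 of Lemma~\ref{lem:compact}, a solution that a.s. avoids $\{r<\delta\}$ lies a.s. in $\cZ$ at all rational times, hence at all times. So $\cZ$ would be viable, contrary to Proposition~\ref{prop:notrap}. This proves the estimate. Almost sure entrance follows by conditioning at the times $kT_0$.
\end{proof}

\section{Exponential stabilization by non-anticipating controls}
We first combine Theorem~\ref{thm:reach} with local information at the target. We then give explicit bands to which the results apply.

\subsection{Global exponential stabilization}
For $r(\rho)>0$, define
\[
h_T(\rho):=\sup_{\cP(\rho)}\E\log\frac{r_T}{r_0},\qquad\chi:=\liminf_{T\to\infty}\frac1T\limsup_{r(\rho)\to0}h_T(\rho),\qquad\Xi_q(T):=\limsup_{r(\rho)\to0}\ \sup_{\cP(\rho)}\E\Big(\frac{r_T}{r_0}\Big)^q .
\]
These quantities are finite by Lemma~\ref{lem:apriori}. The number $\chi$ is the worst local exponent allowed by the band. It can be estimated by Lyapunov functions.

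\begin{lemma}\label{lem:local}
Let $q>0$ and $\beta\in\mathbb R$. Suppose that, on a set $\{0<r<\delta\}$, a $\mathcal C^2$ function $Y$ satisfies $c^{-1}r^q\le Y\le c\,r^q$ and $\sL_wY(\rho)\le-q\beta Y(\rho)$ for all $w\in U(\rho)$. Then $\Xi_q(T)\le c^2e^{-q\beta T}$ for all $T$, and $\chi\le-\beta$.
\end{lemma}
\begin{proof}
Let $\tau$ be the exit time from $\{r<\delta/2\}$. The process $e^{q\beta(t\wedge\tau)}Y(\rho_{t\wedge\tau})$ is a nonnegative local supermartingale. Hence the event $\{\tau>T\}$ contributes at most $c^2e^{-q\beta T}$ to $\E(r_T/r_0)^q$. By Lemma~\ref{lem:apriori} and the Cauchy--Schwarz inequality, the contribution of $\{\tau\le T\}$ tends to zero uniformly as $r_0\to0$. The bound on $\chi$ follows from Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $U$ be a band. The target is absolutely exponentially stable in $q$-th mean for some $q>0$ if and only if (A) and (B) hold and $\chi<0$. In that case, the sample Lyapunov exponent of every $U$-solution is a.s. at most $\chi$. If in addition $\Xi_1(T)<1$ for some $T$, one can take $q=1$.
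\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm:reach} and Jensen's inequality. For sufficiency, we may assume $r_0>0$. All conditioning below is justified by Lemma~\ref{lem:compact}. From $e^z\le1+z+z^2e^{|z|}$ and Lemma~\ref{lem:apriori}, there are constants $C(t)$ such that
\begin{equation}\label{small}
\E(r_t/r_0)^q\le1+q\,h_t(\rho_0)+C(t)q^2,\qquad0<q\le1 .
\end{equation}
Fix $\eps>0$ with $\chi+4\eps<0$. Choose $T,\delta>0$ such that $h_T\le(\chi+\eps)T$ on $\{0<r<\delta\}$.

\smallskip
\noindent\textbf{Step 1:} \emph{The number $\mathcal N:=\#\{k\ge0\,|\,r_{kT}\ge\delta\}$ has uniformly bounded expectation.}
By~\eqref{small}, for some small $q$ the sequence $r_{kT}^q$, stopped when $r_{kT}\ge\delta$, is a supermartingale. Thus, if $r_0<\delta_1:=2^{-1/q}\delta$, then $\mathcal N=0$ with probability at least $1/2$. By Lemma~\ref{lem:apriori}, there is $\delta_2>0$ such that $r_0\le\delta_2$ implies $\max_{t\le T}r_t<\delta_1$ with probability at least $1/2$.

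Take $T_0,\zeta$ from Theorem~\ref{thm:reach} for $\delta_2$, and an integer $k_0\ge1+T_0/T$. Condition at the hitting time of $\{r\le\delta_2\}$, and then at the next multiple of $T$. This gives $\PP(\mathcal N\le k_0)\ge\zeta/4$ for every $U$-solution. Conditioning at successive visits to $\{r\ge\delta\}$ yields $\PP(\mathcal N>lk_0)\le(1-\zeta/4)^l$. Hence $\E(\mathcal N)\le4k_0/\zeta$.

\smallskip
\noindent\textbf{Step 2:} \emph{Decay of a small moment.}
We have
\[
\E\Big(\log\frac{r_{(k+1)T}}{r_{kT}}\,\Big|\,\mathcal F_{kT}\Big)\le(\chi+\eps)T+c\,\mathbf 1_{\{r_{kT}\ge\delta\}} .
\]
Summing and using Step 1 gives $h_{kT}\le(\chi+\eps)kT+c$ on all of $\{r>0\}$, with $c$ independent of $k$. Choose a multiple $T'$ of $T$ such that $h_{T'}\le(\chi+2\eps)T'$ everywhere. By~\eqref{small}, for sufficiently small $q$ every $U$-solution satisfies $\E(r_{T'}^q)\le e^{q(\chi+3\eps)T'}r_0^q$. Iteration and Lemma~\ref{lem:apriori} give
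\[
\E\sup_{kT'\le t\le(k+1)T'}r_t^q\le c\,r_0^q\,e^{q(\chi+3\eps)kT'} .
\]
This is stability in $q$-th mean. By Markov's inequality and the Borel--Cantelli lemma, the sample Lyapunov exponent is at most $\chi+4\eps$. Now let $\eps\to0$.

\smallskip
\noindent\textbf{Step 3:} \emph{Decay in mean.}
Let now $T$ satisfy $\Xi_1(T)<1$. There are $\vartheta<1$ and $\delta>0$ such that $\E(r_T)\le\vartheta r_0$ whenever $r_0<\delta$. Since $r\le r^q$, Step 2 allows us to increase $\vartheta<1$ so that also $\E(r_{kT})\le c\,\vartheta^k$ for every $U$-solution.

Let $\tau$ be the first $k$ with $r_{kT}\ge\delta$. Then $S_k:=\vartheta^{-(k\wedge\tau)}r_{(k\wedge\tau)T}$ is a supermartingale. On $\{\tau>k\}$ we have $r_{kT}=\vartheta^kS_k$. On $\{\tau\le k\}$ we have
\[
\E(r_{kT}\,|\,\mathcal F_{\tau T})\le c\,\vartheta^{k-\tau}\le(c/\delta)\,\vartheta^kS_k .
\]
Hence $\E(r_{kT})\le\max(1,c/\delta)\,\vartheta^kr_0$. Lemma~\ref{lem:apriori} covers the intermediate times.
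\end{proof}

We can now state the announced strengthening of~\cite[Theorem 6.2]{lam}.

\begin{theorem}\label{thm:main}
Let $U$ be a band. Let $V$ be a $\mathcal C^2$ function on a set $\{0<r<\delta\}$ such that, for some $C,C_1,C_2>0$,
\begin{itemize}
\item[(i)] $C_1r\le V\le C_2r$,
\item[(ii)] $\limsup_{r(\rho)\to0}\ \sup_{w\in U(\rho)}\sL_wV(\rho)/V(\rho)\le-C$.
\end{itemize}
Put $K:=\liminf_{r\to0}g^2$, with $g^2$ as in~\eqref{power}. The following statements are equivalent.
\begin{enumerate}
\item Conditions (A) and (B) hold.
\item Every $U$-solution converges a.s. to the target.
\item Every $U$-solution has sample Lyapunov exponent at most $-C-K/2$, almost surely.
\item The target is absolutely exponentially stable in mean.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{power}, Lemma~\ref{lem:local} applies to $Y=V^q$ for $q\in(0,1)$ and any $\beta<C+(1-q)K/2$. Thus $\chi\le-C-K/2$. It also applies to $Y=V$ and $\beta=C/2$, so $\Xi_1(T)\to0$ as $T\to\infty$. By Theorem~\ref{thm:criterion}, statement 1 implies 3 and 4, and 3 implies 2. Each of 2 and 4 implies 1 by Theorem~\ref{thm:reach}.
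\end{proof}

\begin{remark}
To recover~\cite[Theorem 6.2]{lam}, take the angular momentum system and $a=b=u$. The first global assumption of that theorem implies (A), because an eigenstate at which $u$ vanishes is an equilibrium. The variance inequality is not needed.
\end{remark}

\subsection{Feedback controller design}
We begin with an arbitrary target. Define
\[
\gamma:=\limsup_{r\to0}\frac{\max(|a|,|b|)}{r},\qquad\Gamma:=\sum_{j\ne\bar n}\|\Pi_jH\Pi_{\bar n}\|,\qquad\Theta(\rho):=\Tr(i[H,\rho]\Pi_{\bar n}).
\]

\begin{theorem}\label{thm:design}
Let $U$ be a band, and assume (A) and (B). In each of the following cases, the target is absolutely exponentially stable in mean and $\chi<0$.
\begin{enumerate}
\item $\gamma\Gamma<\mu/2$. Here $\chi\le-\mu/2+\gamma\Gamma$, and $\chi\le-\mu$ if $\gamma=0$.
\item For some $\bar k>0$, every $w\in U(\rho)$ has the form $w=-k\Theta(\rho)+o(r)$ with $k\in[0,\bar k]$, uniformly as $r\to0$.
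\end{enumerate}
\end{theorem}
\begin{proof}
We regularize the function $\sum_{j\ne\bar n}\sqrt{p_j}$ of~\cite{lam}, which is singular where a population vanishes. For $q\in(0,1]$ and $\eps\in(0,1)$, put
\[
P_j:=p_j+\eps r^2,\qquad Y:=\sum_{j\ne\bar n}P_j^{q/2}.
\]
Then $Y$ is smooth on $\{r>0\}$, and $r^q\le Y\le2D\,r^q$. By~\eqref{pop} and~\eqref{bounds}, the drift of $P_j$ has modulus at most
\[
2|w|\sqrt{P_j}\,\big(\|\Pi_jH\Pi_{\bar n}\|+O(r+\sqrt\eps)\big).
\]
Its diffusion coefficients are $2\sqrt{\eta_\nu}\big(\ell_{\nu,j}p_j+O(r^2p_j+\eps r^2)\big)$. The implied constants depend only on the system.

If $p_j\ge\sqrt\eps\,r^2$, the second-order part of $\sL_wP_j^{q/2}$ is therefore at most
\[
-q(1-q/2)\big(\mu-O(r+\sqrt\eps)\big)P_j^{q/2}.
\]
Otherwise it is nonpositive, and $P_j^{q/2}\le2\eps^{q/4}Y$. Summing over $j$ and using $P_j\ge\eps r^2$, we obtain
\begin{equation}\label{LY}
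\frac{\sL_wY}{q}\le-\Big(\big(1-\tfrac q2\big)\mu-O(r+\eps^{q/4})\Big)Y+|w|\,(\sqrt\eps\,r)^{q-1}\big(\Gamma+O(r+\sqrt\eps)\big).
\end{equation}

In case 1, take $q=1$ and $\eps$ small. Lemma~\ref{lem:local} applies with any $\beta<\mu/2-\gamma\Gamma$, and Theorem~\ref{thm:criterion} gives the stability. If $\gamma=0$, the last term of~\eqref{LY} is $o(Y)$ for fixed $q$ and $\eps$. Letting $\eps\to0$ and then $q\to0$ gives $\chi\le-\mu$.

In case 2, take $q=1$ and fix a small $\eps$. Near the target, \eqref{LY} gives $\sL_wY\le-\mu r/3+c\,k|\Theta|$. Since $r$ is concave and $\Theta=O(r)$,
\[
\sL_wr\le\frac{w\Theta}{2r}=-\frac{k\Theta^2}{2r}+o(r).
\]
For $V:=Y+\lambda r$, completing the square yields
\[
\sL_wV\le\Big(-\frac\mu3+\frac{\bar kc^2}{2\lambda}+o(1)\Big)r .
\]
For large $\lambda$, Lemma~\ref{lem:local} applies to $V$ with $q=1$ and some $\beta>0$. We conclude as before.
\end{proof}

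\begin{remark}
For the angular momentum system, Theorem~\ref{thm:design} covers the following controls, for every target, every initial state and every $\eta\in(0,1]$.
\begin{itemize}
\item The adversarial example of the introduction has $\gamma=0$. So does the on--off law $u=\alpha\mathbf 1_{\{r\ge\delta\}}$, for any $\alpha\ne0$ and $\delta\in(0,1)$. Their sample Lyapunov exponents are at most $-\eta M$.
\item The switching law of~\cite{mirrahimi} uses $u=-\Theta$ when $p_{\bar n}\ge\delta$, $u=1$ when $p_{\bar n}\le\delta/2$, and hysteresis in between. It falls under case 2, so it stabilizes exponentially for every threshold $\delta\in(0,1)$.
\item The law of~\cite[Theorem 6.4]{lam} has $|u|=\alpha|J-\bar n-\Tr(J_z\rho)|^\beta$ with $\beta>1/2$, so $\gamma=0$. It therefore converges exponentially from singular initial states too, as expected in~\cite[Remark 6.6]{lam}.
\end{itemize}
\end{remark}

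For the extreme eigenstates, the largest admissible gain can be computed.

\begin{theorem}\label{thm:gain}
Consider the angular momentum system with $\bar n\in\{0,2J\}$. Let $U$ be a band that satisfies (A) and equals $[-\gamma r,\gamma r]$ near the target, with $\gamma>0$. Then
\begin{equation}\label{chi}
\chi\le-\frac{(1+3\eta)M}{4}+\sqrt{\frac{(1-\eta)^2M^2}{16}+\frac{J\gamma^2}{2}},
\end{equation}
with equality if $\omega=0$. Consequently, the target is absolutely exponentially stable in $q$-th mean for some $q>0$ whenever
\[
\gamma<M\sqrt{\eta(1+\eta)/J}.
\]
For $\omega=0$, this condition is also necessary.
\end{theorem}
\begin{proof}
By symmetry, take $\bar n=0$. Put $z:=e_1^*\rho e_0$ and $\kappa:=p_0\sum_jjp_j/r^2\in[1-r^2,2J]$. Then $|z|\le r$, and~\eqref{sme} gives
\begin{equation}\label{zr}
\begin{split}
dz&=\big((i\omega-\tfrac M2)z+c_1u+O(r^2)\big)dt-\sqrt{\eta M}\,\big(z+O(r^3)\big)dW,\\
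dr&=\big(c_1u\,\mathrm{Re}(z)/r-\tfrac{\eta M}{2}\kappa^2r\big)dt-\sqrt{\eta M}\,\kappa r\,dW .
\end{split}
\end{equation}
Let $\lambda$ be the largest eigenvalue of
\[
Q:=\begin{pmatrix}-M/2&c_1\gamma\\c_1\gamma&-\eta M/2\end{pmatrix},
\]
and let $(\alpha_1,\alpha_2)$ be a corresponding eigenvector with positive entries. Since $c_1^2=J/2$, the right-hand side of~\eqref{chi} equals $\lambda-\eta M/2$.

For the upper bound, let $Z$ be the Euclidean norm of $(z,\eps r)$, and work on $\{0<r<\eps\}$ with $\eps$ small. The diffusion vector of $(z,\eps r)$ is $-\sqrt{\eta M}\,(z,\eps r)+O(\eps r)$. The Hessian of the norm annihilates the radial direction and has norm at most $1/(\eps r)$. So the second-order term of $\sL_wZ$ is $O(\eps r)$, and
\[
\sL_wZ\le-\tfrac M2Z+c_1\gamma r+O(\eps r),\qquad\sL_wr\le c_1\gamma Z-\tfrac{\eta M}{2}r+O(\eps r).
\]
Thus $V:=\alpha_1Z+\alpha_2r$ satisfies $\sL_wV\le(\lambda+O(\eps))V$ and $g^2\ge\eta M-O(\eps)$. Apply~\eqref{power} and Lemma~\ref{lem:local} to $V^q$, and let $\eps,q\to0$. This proves~\eqref{chi}.

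For the lower bound, let $\omega=0$ and $\rho_0=(1-r_0^2)\Pi_0+r_0^2\Pi_1$. Take a $U$-solution with $u_t=\gamma r_t$ whenever $r_t$ is below a fixed small level. It exists by Lemma~\ref{lem:compact}, applied to the correspondingly narrowed band. The sum $S:=\sum_{j\ge2}p_j$ starts at zero and has drift $O(r^3)$. Hence $\E(S_t)=O(r_0^3)$ on any fixed interval $[0,T]$. Moreover, $|\kappa-1|\,r\le r^3+2J\sqrt S$.

By~\eqref{zr}, the vector $X=(\mathrm{Re}\,z,r)$ therefore solves $dX=QX\,dt-\sqrt{\eta M}\,X\,dW$, up to errors in the coefficients of $L^2$ norm $O(r_0^{3/2})$. By Gr\"onwall's inequality,
\[
\frac{r_T}{r_0}-(e^{TQ})_{2,2}\exp\Big(-\sqrt{\eta M}\,W_T-\frac{\eta MT}{2}\Big)
\]
tends to zero in $L^2$ as $r_0\to0$. The variables $\log(r_T/r_0)$ are uniformly integrable by Lemma~\ref{lem:apriori}. So their expectation tends to $\log(e^{TQ})_{2,2}-\eta MT/2$, and $\chi\ge\lambda-\eta M/2$.

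Finally, the right-hand side of~\eqref{chi} is negative exactly when $J\gamma^2<\eta(1+\eta)M^2$. The last assertions follow from Theorem~\ref{thm:criterion}.
\end{proof}

\section{A counterexample with two inputs}
Step 2 in the proof of Proposition~\ref{prop:notrap} uses that the control is a single real number. We show that the conclusion fails with two inputs, even for smooth state feedback. Let $J_x:=-i[J_y,J_z]$ and $\psi_\phi:=e^{-i\phi J_y}e_0$. Let $\cZ:=\{\psi_\phi\psi_\phi^*\,|\,\phi\in\mathbb R\}$ be the corresponding circle of coherent states.

\begin{proposition}\label{prop:two}
Consider the angular momentum system with $J\ge1$, $\eta=1$, $\omega=0$ and $0<\bar n<2J$. Replace $u_tJ_y$ by
\[
H(\rho):=u(\rho)J_y+v(\rho)(J_yJ_z+J_zJ_y),
\]
where $u,v$ are smooth and $v(\rho)=-\frac{M}{2J}\Tr(J_x\rho)$ on $\cZ$. Then the compact set $\cZ$ is a.s. invariant and does not contain the target.
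\end{proposition}
\begin{proof}
On $\cZ$ we have $\Tr(J_x\rho)=J\sin\phi$ and $\Tr(J_z\rho)=J\cos\phi$. So $\Pi_0$ and $\Pi_{2J}$ are the only eigenstates in $\cZ$. Since $\eta=1$, a pure state evolves as $\rho=\psi\psi^*/|\psi|^2$, where, in Stratonovich form,
\[
d\psi=\big(-iH(\rho)-MJ_z^2+2M\,\Tr(J_z\rho)J_z\big)\psi\,dt+\sqrt M\,J_z\psi\circ dW .
\]
It suffices to show that both vector fields are tangent to the surface $\{t\psi_\phi\,|\,t>0,\ \phi\in\mathbb R\}$.

Conjugate by $e^{i\phi J_y}$. The tangent plane becomes the real span of $e_0$ and $e_1$, and $J_z$ becomes $X:=J_z\cos\phi-J_x\sin\phi$. The vectors $Xe_0$ and $-iJ_ye_0$ lie in this plane. Modulo the plane,
\[
X^2e_0\equiv c_1c_2\sin^2\!\phi\;e_2,\qquad-i(J_yX+XJ_y)e_0\equiv-2c_1c_2\sin\phi\;e_2 .
\]
The transverse part of the drift is thus $-c_1c_2(M\sin^2\phi+2v\sin\phi)\,e_2$. It vanishes for $v=-\frac M2\sin\phi$.
\end{proof}

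For example, take $u=r^2$, which stabilizes the target on its own by Theorem~\ref{thm:design}. Take $v$ equal to $-\frac{M}{2J}\Tr(J_x\rho)$ times a smooth cutoff that is one on $\cZ$ and zero near the target. The second input changes neither the dynamics near the target nor the Hamiltonian at any eigenstate. Nevertheless, the trajectory starting at $\Pi_0$ never approaches the target.

\section{Conclusion and perspectives}
For the single-input non-demolition systems of Section~\ref{sec:system}, the global part of the stabilization problem is decided by conditions (A) and (B). The size, regularity and memory of the control away from the eigenspaces play no role, provided the control stays within a band. Under a local Lyapunov condition, convergence is then exponential, almost surely and in mean, uniformly over the band. A second input can destroy this property.

The constants in Theorem~\ref{thm:reach} come from compactness, so our rate of convergence in mean is not explicit. Its dependence on the width of the band and on $N$ remains to be determined. We also leave open the exact gain threshold for intermediate eigenstates, and whether traps like that of Proposition~\ref{prop:two} exist when $\eta<1$.

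\end{document}
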